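\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\setlist[enumerate]{itemsep=2pt, topsep=3pt}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\aA}{\mathscr A}
\newcommand{\eE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\Ysf}{\mathsf Y}
\newcommand{\Zsf}{\mathsf Z}
\newcommand{\tmax}{T_{\vartriangle}}
\newcommand{\vmax}{v_{\vartriangle}}
\newcommand{\tmin}{T_{\triangledown}}
\newcommand{\vmin}{v_{\triangledown}}
\newcommand{\htmax}{\hat T_{\vartriangle}}
\newcommand{\hvmax}{\hat v_{\vartriangle}}
\newcommand{\htmin}{\hat T_{\triangledown}}
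\newcommand{\hvmin}{\hat v_{\triangledown}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Short Proofs for Isomorphic Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stachurski and Zhang (2026) show that two dynamic programs share their
optimality properties when an order isomorphism intertwines their policy
operators, and that an order anti-isomorphism exchanges maximization and
minimization. We prove this theorem, under the same hypotheses, in one step:
after a renaming of points, the two programs are equal or dual. We also give a
short proof of their exact optimality criterion for Epstein--Zin preferences
with finitely many states and actions, positive rewards, and a discount factor
driven by an irreducible exogenous Markov chain. A four-term inequality and one
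Perron eigenvector replace the nonlinear fixed point theorem used in the
original proof, and the controlled chain need not be irreducible.
\end{abstract}


\maketitle

\section{Introduction}

Dynamic programming is the standard tool for sequential decision problems in
economics, finance and operations research \citep{bellman, puterman,
bertsekas}. One problem can often be written in several ways, for instance by
taking logarithms or powers of lifetime values. With recursive preferences such
as those of \citet{ez}, some formulations are much easier to analyze than
others. It is therefore useful to know when conclusions reached in one
formulation are valid in another.

\citet{sz}, henceforth SZ, give a general answer. They call two programs with a
common policy set \emph{isomorphic} when an order isomorphism between the value
spaces intertwines the policy operators. Their main result (SZ, Theorems~5.1
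and~5.2) is that such programs have the same stability properties and the same
optimal policies, with corresponding Bellman operators and value functions. An
order-reversing link does the same while exchanging maximization and
minimization. Their proof takes these properties one at a time. It draws on two
lemmas about conjugate maps, an interchange of the isomorphism with suprema,
uniqueness of the solution to the Bellman equation, and two lemmas about
duality.

In this paper we obtain all of the properties at once, under the same
hypotheses. If each point of the second value space is named after its
preimage, then the second program becomes the first one, or its dual. No
property needs a separate argument. This device is the familiar transport of
structure of \citet[Chapter~IV]{bourbaki}, known in logic as the isomorphism
lemma \citep[Section~III.5]{eft}. Our contribution here is only to show that it
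suffices for the whole theorem.

The abstract theorem is formal, and the hardest step in SZ lies in its leading
application. For a finite Epstein--Zin program with positive rewards and
exogenous discount shocks, their Theorem~6.2 shows that the optimality theory
applies exactly when a long-run discount factor is below one, provided every
policy generates an irreducible chain. That proof rests on Theorem~3.1 of
\citet{swz}, which in turn separates concave and convex cases and invokes a
fixed point theorem of \citet{du}. We replace this chain of results with a
direct argument. In additive coordinates, one inequality gives uniqueness and
order stability, and one eigenvector, common to all policies, decides
existence. The argument requires irreducibility of the exogenous chain alone.
No result of SZ is used in any of our proofs.

We work in the framework of \citet{ss}, and the optimality theorem of
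Section~\ref{s:opt} and its proof are essentially theirs.\footnote{We recall
that isomorphic programs are also treated in the second, online volume of
Sargent and Stachurski's book \emph{Dynamic Programming}. We have not been able
to compare our proof with that text.} The tools in our Epstein--Zin proof are
also known. The scaling argument in Lemma~\ref{l:comp} goes back to
\citet{kras} and appears in \citet{yates}. \citet{mm} and \citet{jn} use
arguments of this type for recursive utility, and \citet{swz} note that one
gives uniqueness for their equation. Perron eigenvectors are applied to
recursive utility by \citet{hs}, \citet{bs} and \citet{swz}. The last of these
papers uses multiples of the eigenvector as upper and lower solutions, as we
do. It also covers compact state spaces and proves global convergence, neither
of which we need or reprove.

Spectral conditions for optimality under state-dependent discounting are given
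by \citet{sz21}, \citet{toda}, \citet{blv} and \citet{psy}. Outside economics,
\citet{cls} characterize existence of fixed points for monotone, strictly
subhomogeneous maps through a nonlinear spectral radius.

Sections~\ref{s:prelim}--\ref{s:opt} collect definitions and the basic
optimality theorem. Section~\ref{s:iso} proves the main result.
Section~\ref{s:app} treats Epstein--Zin preferences and Section~\ref{s:concl}
concludes. The remaining proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

Let $V$ and $\hat V$ be partially ordered sets, with both orders written
$\preceq$. A bijection $F \colon V \to \hat V$ is an \emph{order isomorphism}
if $u \preceq w \iff Fu \preceq Fw$, and an \emph{order anti-isomorphism} if
$u \preceq w \iff Fw \preceq Fu$. Inequalities, products and powers of
real-valued functions are pointwise.

The main theorem needs no outside results. The application uses two textbook
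facts.

\begin{enumerate}
    \item[(PF)] An irreducible nonnegative square matrix $L \neq 0$ has
        spectral radius $\rho > 0$, and $Le = \rho e$ for some vector $e$ with
        positive entries \citep[Theorem~8.4.4]{hj}.
    \item[(T)] If $\Xsf$ is finite and $a \leq b$ in $\RR^\Xsf$, then every
        order-preserving self-map $S$ of $I = \{w : a \leq w \leq b\}$ has a
        fixed point \citep[Theorem~1]{tarski}.\footnote{Let $\bar w$ be the
        supremum of the set $U = \{w \in I : w \leq Sw\}$, which contains $a$.
        Each $w \in U$ obeys $w \leq Sw \leq S \bar w$, so $\bar w \leq S \bar
        w$. Then $S \bar w \in U$, so $S \bar w \leq \bar w$.}
\end{enumerate}

\section{Abstract Dynamic Programs}\label{s:adp}

An \emph{abstract dynamic program} (ADP) $\aA = (V, \{T_\sigma\}_{\sigma \in
\Sigma})$ consists of a partially ordered set $V$ and one order-preserving map
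$T_\sigma \colon V \to V$ for each \emph{policy} $\sigma \in \Sigma$. We use
the definitions of SZ, written so that their ingredients are visible. Below,
$u, v, w$ range over $V$ and $\sigma, \tau$ range over $\Sigma$.

\begin{enumerate}[label={(D\arabic*)}]
    \item $\aA$ is \emph{well-posed} if, for each $\sigma$, exactly one $v$
        satisfies $T_\sigma v = v$. This $v$ is denoted by $v_\sigma$.
    \item $\aA$ is \emph{order stable} if it is well-posed and, for all
        $\sigma$ and $v$,
        \begin{equation*}
            v \preceq T_\sigma v \implies v \preceq v_\sigma
            \qquad \text{and} \qquad
            T_\sigma v \preceq v \implies v_\sigma \preceq v.
        \end{equation*}
    \item $\sigma$ is \emph{$v$-max-greedy} if $T_\tau v \preceq T_\sigma v$
        for all $\tau$.
    \item The \emph{Bellman max-operator} is $\tmax v = \bigvee_\sigma T_\sigma
        v$, where this exists. That is, $\tmax v = w$ means that, for all $u$,
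        we have $w \preceq u$ if and only if $T_\sigma v \preceq u$ for all
        $\sigma$.
    \item $\aA$ is \emph{max-stable} if it is order stable, every $v$ has a
        max-greedy policy, and $\tmax v = v$ for some $v$.
    \item In a well-posed ADP, $\sigma$ is \emph{max-optimal} if $v_\tau
        \preceq v_\sigma$ for all $\tau$. The \emph{max-value function} is then
        $\vmax := v_\sigma$.
    \item In a well-posed ADP, $(v_k)_{k \geq 0}$ is a \emph{Howard
        max-sequence} if, for each $k$, we have $v_{k+1} = v_\sigma$ for some
        $v_k$-max-greedy $\sigma$.
\end{enumerate}

By (D3) and (D4), $\sigma$ is $v$-max-greedy exactly when $T_\sigma v = \tmax
v$. Definition (D7) describes Howard policy iteration under an arbitrary rule
for breaking ties.

The \emph{dual} $\aA^\partial$ is $\aA$ with its order reversed. The ``min''
notions for $\aA$, including $\tmin$ and $\vmin$, are the ``max'' notions for
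$\aA^\partial$. Reversing the order has no effect on (D1) and only swaps the
two implications in (D2), so these min notions are the same as those of SZ.

\section{Optimality}\label{s:opt}

The next theorem lists the properties that max-stability delivers. Applied to
$\aA^\partial$, it gives the corresponding statement for minimization.

\begin{theorem}\label{t:opt}
    Let $\aA$ be max-stable. Then a max-optimal policy exists, $\vmax$ is the
    only fixed point of $\tmax$, and the max-optimal policies are exactly the
    $\vmax$-max-greedy ones. If $\Sigma$ is finite, then every Howard
    max-sequence is eventually equal to $\vmax$.
\end{theorem}

A proof is included in Appendix~\ref{a:opt}. The next section takes from it
only the fact that $\vmax$ exists, which is its first three lines.

\section{Isomorphic ADPs}\label{s:iso}

Let $\aA = (V, \{T_\sigma\})$ and $\hat \aA = (\hat V, \{\hat T_\sigma\})$ have
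the same policy set $\Sigma$, and let $F \colon V \to \hat V$ satisfy
\begin{equation}\label{eq:conj}
    F \circ T_\sigma = \hat T_\sigma \circ F
    \qquad (\sigma \in \Sigma).
\end{equation}
The two ADPs are \emph{isomorphic} under $F$ if $F$ is an order isomorphism,
and \emph{anti-isomorphic} under $F$ if $F$ is an order anti-isomorphism. Hats
mark objects that belong to $\hat \aA$. The following statement contains
Theorems~5.1 and~5.2 of SZ.

\begin{theorem}\label{t:iso}
    Let $\aA$ and $\hat \aA$ be isomorphic under $F$.
    \begin{enumerate}
        \item If either ADP is well-posed, then so is the other, and $\hat
            v_\sigma = F v_\sigma$ for all $\sigma$.
        \item If either ADP is order stable, then so is the other.
        \item If either ADP is max-stable, then so is the other, and
            \begin{equation*}
                F \circ \tmax = \htmax \circ F,
                \qquad
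                \hvmax = F \vmax.
            \end{equation*}
            In that case the two sets of max-optimal policies coincide, and
            $(v_k)$ is a Howard max-sequence for $\aA$ exactly when $(Fv_k)$ is
            one for $\hat \aA$.
        \item Part {\upshape (iii)} also holds with min in place of max.
    \end{enumerate}
    If the ADPs are instead anti-isomorphic under $F$, then {\upshape
    (i)--(iv)} hold with max and min interchanged in every reference to $\hat
    \aA$. For example, {\upshape (iii)} then gives $F \circ \tmax = \htmin
    \circ F$ and $\hvmin = F \vmax$.
\end{theorem}

\begin{proof}
    Give the point $Fv$ of $\hat V$ the name $v$. Since $F$ is a bijection,
    each point receives exactly one name. Under these names the order on $\hat
    V$ is the order on $V$, because $F$ is an order isomorphism, and $\hat
    T_\sigma$ is $T_\sigma$, by \eqref{eq:conj}. Thus $\hat \aA$ is $\aA$ and
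    $F$ is the identity. Definitions (D1)--(D7) involve only the order and the
    policy operators, so every claim now says that $\aA$ agrees with itself.
    (The value functions named in (iii) and (iv) exist by
    Theorem~\ref{t:opt}.) If $F$ is an anti-isomorphism, the same renaming
    turns $\hat \aA$ into $\aA^\partial$, which interchanges max and min.
\end{proof}

\begin{remark}
    The renaming can be checked in symbols. Add an index $0 \notin \Sigma$ and
    let $T_0$ and $\hat T_0$ be the identity maps. For an isomorphism,
    \eqref{eq:conj} gives
    \begin{equation}\label{eq:atom}
        T_i u \preceq T_j w
        \iff
        \hat T_i (Fu) \preceq \hat T_j (Fw)
        \qquad (u, w \in V, \;\; i, j \in \Sigma \cup \{0\}).
    \end{equation}
    An equality is a pair of such comparisons. Each of (D1)--(D7) is assembled
    from such comparisons by logical connectives and quantifiers, with
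    $v_\sigma$ standing for the solution of $T_\sigma v = v$. Replacing every
    point $u$ by $Fu$ preserves the truth value of each comparison, by
    \eqref{eq:atom}. It turns a quantifier over $V$ into a quantifier over
    $\hat V$, because $F$ is onto. Hence it preserves the truth value of each
    definition.
\end{remark}

\section{Application}\label{s:app}

We now prove the Epstein--Zin criterion of SZ.

\subsection{Additive Epstein--Zin Equations}\label{ss:add}

The state space $\Xsf = \Ysf \times \Zsf$ is finite, with typical element $x =
(y, z)$. At $x$ the agent picks an action $a$ from a finite nonempty set
$\Gamma(x)$ and receives $r(x, a) > 0$. The next state is $(y', z')$ with
probability $R(y, a, y') Q(z, z')$, where $R(y, a, \cdot)$ is a distribution on
$\Ysf$ and $Q$ is a stochastic matrix on $\Zsf$. The discount factor is
$\beta(z) \geq 0$.

The set $\Sigma$ consists of all maps $\sigma$ with $\sigma(x) \in \Gamma(x)$
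for all $x$. We write $r_\sigma$ and $P_\sigma$ for the reward function and the
transition matrix under $\sigma$. Given nonzero parameters $\alpha$ and
$\gamma$, the Epstein--Zin ADP $\aA$ has value space $V = (0, \infty)^\Xsf$ and
policy operators
\begin{equation*}
    T_\sigma v
    = \left\{ r_\sigma^\alpha + \beta \, (P_\sigma v^\gamma)^{\alpha/\gamma}
      \right\}^{1/\alpha}.
\end{equation*}

SZ change variables by $v \mapsto v^\gamma$. We use $Fv = v^\alpha$, which leads
to the additive equation that \citet{swz} start from. With $\theta :=
\gamma/\alpha$, put
\begin{equation*}
    \hat T_\sigma w := r_\sigma^\alpha + K_\sigma w,
    \qquad \text{where} \quad
    K_\sigma w := \beta \, (P_\sigma w^\theta)^{1/\theta}.
\end{equation*}
Then \eqref{eq:conj} holds, so $\hat \aA := (V, \{\hat T_\sigma\})$ is
isomorphic to $\aA$ if $\alpha > 0$ and anti-isomorphic to $\aA$ if $\alpha <
0$. For either sign of $\theta$, the map $K_\sigma$ is order-preserving, takes
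nonnegative values, and obeys $K_\sigma(tw) = t K_\sigma w$ for $t > 0$. These
facts yield a comparison principle.

\begin{lemma}\label{l:comp}
    Let $\sigma \in \Sigma$ and $c, u, w \in V$. If $u \leq c + K_\sigma u$ and
    $c + K_\sigma w \leq w$, then $u \leq w$.
\end{lemma}

\begin{proof}
    Let $t$ be the maximum of $u/w$, attained at $x$, so that $u \leq tw$. If
    $t > 1$, then
    \begin{equation*}
        u(x)
        \leq c(x) + t (K_\sigma w)(x)
        < t \, [c(x) + (K_\sigma w)(x)]
        \leq t w(x).
    \end{equation*}
    This contradicts $u(x) = t w(x)$. Hence $t \leq 1$.
\end{proof}

\subsection{Characterizing Optimality}

Let $(Z_t)$ be a Markov chain with transition matrix $Q$, and let $\EE_z$
denote expectation given $Z_0 = z$. The long-run discount factor is
\begin{equation}\label{eq:lam}
    \lambda := \eE^{1/\theta},
    \qquad \text{where} \quad
    \eE := \lim_{k \to \infty}
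    \left\{ \max_{z \in \Zsf} \, \EE_z \prod_{t=0}^{k-1} \beta(Z_t)^\theta
    \right\}^{1/k}.
\end{equation}
When $\theta < 0$ we read $0^\theta$ as $\infty$ and $\infty^{1/\theta}$ as
$0$.

\begin{theorem}\label{t:ez}
    In the setting of Section~\ref{ss:add}, suppose that $Q$ is irreducible.
    \begin{enumerate}
        \item If $\lambda < 1$, then $\aA$ is both max-stable and min-stable.
        \item If $\lambda \geq 1$, then no $T_\sigma$ has a fixed point in $V$,
            so $\aA$ is not well-posed.
    \end{enumerate}
    In particular, $\aA$ is max-stable if and only if $\lambda < 1$, and in
    that case all conclusions of Theorem~\ref{t:opt} hold.
\end{theorem}

SZ assume that every $P_\sigma$ is irreducible. This implies that $Q$ is
irreducible, since a path in $\Xsf$ projects to a path in $\Zsf$. Hence
Theorem~\ref{t:ez} contains their Theorem~6.2. It also covers models in which
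some policy holds $y$ fixed forever.

The proof, in Appendix~\ref{a:ez}, finds one $h \in V$ with $K_\sigma h =
\lambda h$ for all $\sigma$. When $\lambda \geq 1$, every positive multiple of
$h$ is a lower solution, and Lemma~\ref{l:comp} leaves no room for a fixed
point. When $\lambda < 1$, a large multiple of $h$ is an upper solution for all
policies, and (T) supplies the fixed points.

\begin{remark}
    Irreducibility of $Q$ cannot simply be dropped. Take $\Ysf$ to be a
    singleton, $\Zsf = \{1, 2\}$, $Q$ the identity, $\beta = (1/2, 2)$ and
    $\theta = -1$. Then $\lambda = 1/2$, but at $z = 2$ the equation $\hat
    T_\sigma w = w$ reads $r_\sigma^\alpha + 2w = w$, which has no positive
    solution.
\end{remark}

\section{Conclusion}\label{s:concl}

Isomorphic programs share their optimality properties because they differ only
in the names of their points. In the Epstein--Zin application, additive
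coordinates reduce the remaining work to a scaling inequality and a Perron
eigenvector. That argument relies on a finite state space, so that the maximum
in Lemma~\ref{l:comp} is attained, and on exogenous discounting, so that the
eigenvector is common to all policies. We have not tried to remove these two
restrictions.

\appendix

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{t:opt}}\label{a:opt}

Let $v$ be any fixed point of $\tmax$ and let $\sigma$ be $v$-max-greedy. Then
$T_\sigma v = v$, so $v = v_\sigma$. For each $\tau$ we have $T_\tau v \preceq
v$, so $v_\tau \preceq v$ by (D2). Hence $\sigma$ is max-optimal and $v =
\vmax$.

Since $\tmax$ has a fixed point, this proves the first two claims. A policy
$\tau$ is max-optimal exactly when $T_\tau \vmax = \vmax$. As $\vmax = \tmax
\vmax$, this says that $\tau$ is $\vmax$-max-greedy.

Now let $v_{k+1} = v_{\sigma_k}$ with $\sigma_k$ being $v_k$-max-greedy. For $k
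\geq 1$ we have $v_k = T_{\sigma_{k-1}} v_k \preceq T_{\sigma_k} v_k$, so $v_k
\preceq v_{k+1}$ by (D2). If $\Sigma$ is finite, this increasing sequence takes
finitely many values and is eventually constant. For large $k$ we then have
$v_k = v_{\sigma_k}$, so $v_k = T_{\sigma_k} v_k = \tmax v_k$ and hence $v_k =
\vmax$. \qed

\subsection{Proof of Theorem~\ref{t:ez}}\label{a:ez}

By Theorem~\ref{t:iso} and \eqref{eq:conj}, it suffices to prove (i) and (ii)
for $\hat \aA$, whatever the sign of $\alpha$. We assume here that $\beta$ is
strictly positive. Zeros are handled in Appendix~\ref{a:zero}.

\medskip\noindent
\emph{The eigenvector.} The matrix $L(z, z') := \beta(z)^\theta Q(z, z')$ is
irreducible. Take $\rho$ and $e$ from (PF). By the Markov property, the
expectation in \eqref{eq:lam} equals $(L^k \1)(z)$. The vector $\1$ lies
between two positive multiples of $e$, and $L^k e = \rho^k e$, so $\eE = \rho$.
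Put $h(y, z) := e(z)^{1/\theta}$. Since $h$ does not depend on $y$, we have
$P_\sigma h^\theta = Qe$, and therefore
\begin{equation}\label{eq:eig}
    K_\sigma h = (Le)^{1/\theta} = (\rho e)^{1/\theta} = \lambda h
    \qquad (\sigma \in \Sigma).
\end{equation}

\medskip\noindent
\emph{The case $\lambda \geq 1$.} Suppose that $w = c + K_\sigma w$ for some
$c, w \in V$. By \eqref{eq:eig}, we have $th \leq c + K_\sigma(th)$ for every
$t > 0$. Lemma~\ref{l:comp} gives $th \leq w$ for every $t > 0$, which is
impossible. Taking $c = r_\sigma^\alpha$ proves (ii).

\medskip\noindent
\emph{The case $\lambda < 1$.} Choose constants $m, t > 0$ such that $m \leq
r_\sigma^\alpha \leq (1 - \lambda) th$ for all $\sigma$. On the nonempty set $I
:= \{w : m \leq w \leq th\} \subset V$, \eqref{eq:eig} gives
\begin{equation*}
    m \leq \hat T_\sigma w \leq r_\sigma^\alpha + \lambda t h \leq th.
\end{equation*}
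Thus each $\hat T_\sigma$ maps $I$ into itself. The number $(\hat T_\sigma
w)(x)$ depends on $\sigma$ only through $\sigma(x)$. Choosing actions state by
state therefore produces max-greedy and min-greedy policies at every $w \in V$.
It follows that $\htmax$ and $\htmin$ are the pointwise maximum and minimum of
the maps $\hat T_\sigma$, so they too are order-preserving self-maps of $I$.

By (T), each $\hat T_\sigma$ has a fixed point, and so do $\htmax$ and
$\htmin$. Lemma~\ref{l:comp}, with a fixed point of $\hat T_\sigma$ in the role
of $w$ or $u$, gives uniqueness of that fixed point in $V$ and both
implications in (D2). Hence $\hat \aA$ is max-stable and min-stable, which
proves (i). \qed

\subsection{Discount Factors with Zeros}\label{a:zero}

SZ allow $\beta$ to take values in $\RR_+$, although their proof needs the
matrix $\beta(x)^\theta P_\sigma(x, x')$ to be irreducible, which excludes
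zeros. We cover this boundary case by approximation. Suppose that $\beta(z_0) =
0$. For $0 < \epsilon \leq 1$, let $\lambda_\epsilon$, $L_\epsilon$,
$h_\epsilon$ and $K_\sigma^\epsilon$ be the objects above with $\beta +
\epsilon$ in place of $\beta$.

We claim that $\lambda_\epsilon \geq \lambda$ and that $\lambda_\epsilon \to
\lambda$ as $\epsilon \to 0$. If $\theta > 0$, then $\eE$ is the spectral
radius of $L$, by Gelfand's formula. The claim follows because the spectral
radius of a nonnegative matrix is continuous and nondecreasing in its entries.
If $\theta < 0$, then $\eE = \infty$ and $\lambda = 0$. By irreducibility, some
path of length $n \geq 1$ from $z_0$ to itself has $Q$-probability $p > 0$.
With $b := 1 + \max \beta$, the spectral radius $\rho_\epsilon$ of $L_\epsilon$
obeys
\begin{equation*}
    \rho_\epsilon^n
    \geq L_\epsilon^n(z_0, z_0)
    \geq p \, \epsilon^\theta \, b^{(n-1)\theta}
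    \to \infty.
\end{equation*}
Hence $\lambda_\epsilon = \rho_\epsilon^{1/\theta} \to 0$, and the claim holds.

If $\lambda < 1$, fix $\epsilon$ with $\lambda_\epsilon < 1$. Then $K_\sigma
h_\epsilon \leq K_\sigma^\epsilon h_\epsilon = \lambda_\epsilon h_\epsilon$ for
all $\sigma$. The proof of (i) used \eqref{eq:eig} only as an upper bound, so
it applies with $h_\epsilon$ and $\lambda_\epsilon$.

If $\hat T_\sigma w = w$ for some $w \in V$, then $w - K_\sigma w =
r_\sigma^\alpha$ is strictly positive. Hence $c := w - K_\sigma^\epsilon w$
lies in $V$ for small $\epsilon$. Since $w = c + K_\sigma^\epsilon w$, the
proof of (ii) shows that $\lambda_\epsilon < 1$, and so $\lambda < 1$. \qed

\end{document}
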